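# Subquadratic-time learning of sparse differential networks in multi-source non-paranormal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a sparse difference between two $d\times d$ precision matrices from heterogeneous non-paranormal datasets. Nikahd and Motahari trace the exact solution path of the lasso-penalized D-trace loss at a cost of order $cd^2$ per knot, where $c$ bounds the active set. We obtain the exact path from the ranks without forming either correlation matrix. Up to factors polynomial in the sample size, which need only grow logarithmically with $d$, the total time is $d^{1.59}+\Lambda^2T$. Here $\Lambda$ is the largest population eigenvalue and $T$ is the number of pivots. The term $\Lambda^2$ is unavoidable under the orthogonal vectors conjecture. It disappears under irrepresentability and a minimum signal condition. The differential network itself can be recovered with exponent $1.59$ for every $\Lambda$ and without irrepresentability.

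## 1 Introduction

Graphical models describe how the components of a large system interact. When a system is observed in two states, such as drug-sensitive and drug-resistant tumors, the object of interest is often the change in these interactions. In Gaussian and non-paranormal models this change is the difference of two precision matrices, called the differential network.

The two matrices can be estimated separately or jointly (Danaher et al., 2014), usually assuming that both are sparse. Direct methods require only a sparse difference. They include the constrained estimators of Zhao, Cai and Li (2014) and Cai and Zhang (2021), the D-trace estimator of Yuan et al. (2017), and the rank-based estimator of Xu and Gu (2016). The solver of Yuan et al. uses $O(d^3)$ operations per iteration, which Tang et al. (2020) reduced to $O(nd^2)$ for $n$ samples.

The closest work is that of Nikahd and Motahari (2024), hereafter NM. Their Theorem 1 states that the D-trace path is continuous and piecewise linear and that their algorithm recovers it, using $O(cd^2+c^3)$ operations per knot. Their Theorems 2 and 3 give error bounds and sign consistency for multi-source data under irrepresentability.

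All these methods examine every pair of variables. Subquadratic algorithms are known for finding a few large correlations among many small ones (Valiant, 2015; Karppa et al., 2018; Alman, 2019). Fast searches have also been used for sparse covariance matrices (Shwartz and Nadler, 2016) and interaction regression (Thanei et al., 2018). These algorithms pay for every large entry. They do not settle our problem, because a sparse change of precision matrix can move order $d^2$ correlations by a constant.

We overcome this by searching for one large entry at a time. The column containing that entry defines a sparse regression, whose solution reveals an endpoint of a changed edge. After that endpoint is projected out, the search is repeated. To our knowledge, this gives the first subquadratic guarantee for differential networks with dense individual networks. There are three contributions.

* **Speed.** Theorem 1 computes the exact path with a cost per pivot that depends on $d$ only through $\Lambda$, up to logarithms.
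* **Accuracy.** Theorem 2 recovers the network in subquadratic time without irrepresentability. For bounded spectra and $s$ changed entries, Theorem 3 gives Frobenius error $O(\sqrt{s\log d/n})$, where the bound of NM is of order at least $s^{7/2}\sqrt{\log d/n}$.
* **Optimality.** Theorem 4 shows that the dependence on $\Lambda$ in Theorem 1 is conditionally optimal.

Section 2 presents the model, the algorithms and their guarantees. Section 3 gives the lower bounds, and Section 4 concludes. Proofs are in the Supplementary Material.

### 1.1 Notations

We write $\|A\|_1$, $\|A\|_\infty$ and $\|A\|_F$ for the entrywise norms, $\|A\|$ for the spectral norm, and $\circ$ for the entrywise product. An array is $k$-sparse if it has at most $k$ nonzero entries.

Time counts real arithmetic operations, comparisons, elementary function evaluations and random draws. The notation $\tilde O$ hides polylogarithmic factors in the dimension and sample size. Let $\omega$ be any constant such that $k\times k$ matrices can be multiplied in time $O(k^\omega)$. One may take $\omega=2.372$ (Vassilevska Williams et al., 2024). For $0<\sigma<1$, set
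$$\chi(\sigma)=\min\Big\{\frac{2\omega}{3-\sigma},\ 2-\frac{1-\sigma}{25}\Big\}.$$
Then $\chi(\sigma)<2$ for every $\sigma$, and $\chi(0.01)<1.59$.

## 2 Material and methods

### 2.1 Non-paranormal graphical models

We write $\mathbf x\sim\mathrm{NPN}(\mathbf 0,\Sigma,\mathbf f)$ when $(f_1(x_1),\dots,f_d(x_d))\sim N(\mathbf 0,\Sigma)$ for strictly increasing functions $f_k$ and a correlation matrix $\Sigma$. The matrix $\tau$ of Kendall correlations then satisfies $\Sigma=\sin(\frac\pi2\tau)$ entrywise.

### 2.2 Problem setting

The first group consists of independent datasets of sizes $m_r\ge2$, drawn from $\mathrm{NPN}(\mathbf 0,\Sigma,\mathbf f_r)$ with unknown $\mathbf f_r$. Its total size is $m$. The second group is independent of the first and has matrix $\Sigma'$ and total size $m'$. Put $n=\min(m,m')$ and $\bar m=m+m'$.

The target is $\Delta^*=(\Sigma')^{-1}-\Sigma^{-1}$, with the sign chosen to match the loss below. As in Zhao, Cai and Li (2014), we use the identity
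$$V:=\Sigma-\Sigma'=\Sigma\Delta^*\Sigma'=\Sigma'\Delta^*\Sigma .$$
We assume throughout that
$$\Delta^*\text{ is $s$-sparse},\qquad \nu I\preceq\Sigma,\Sigma'\preceq\Lambda I,$$
where $s\ge1$ and $\nu>0$ are known bounds. The value $\Lambda$ is unknown and may be as large as $d$. Let $\mathcal A^*$ be the support of $\Delta^*$, let $S$ index its nonzero rows, and let $\theta_{\min}$ be its smallest nonzero absolute entry. Then $|S|\le s$, $\|\Delta^*\|\le1/\nu$ and $\|\Delta^*\|_1\le s/\nu$.

Following NM, let $\hat\tau=\sum_r(m_r/m)\hat\tau^{(r)}$ be the weighted average of the within-source Kendall matrices. Put $\tilde\Sigma=\sin(\frac\pi2\hat\tau)$, define $\tilde\Sigma'$ likewise, and let $\tilde V=\tilde\Sigma-\tilde\Sigma'$. One entry costs $\tilde O(\bar m)$ operations (Knight, 1966), and we evaluate entries only on demand.

The inputs $\hat\Sigma,\hat\Sigma'$ of the loss may be either $\tilde\Sigma,\tilde\Sigma'$ or the positive semi-definite projections used by NM. Forming those projections is not subquadratic. If they are used, we regard them as supplied, and our end-to-end time bounds refer to the unprojected choice.

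Fix any $\delta\ge27\sqrt{\log d/n}$, and let the projection tolerance be at most $2\delta/3$. Inequalities (S4.3) and (S4.4) of NM show that, with probability at least $1-2d^{-2}$,
$$\tilde\Sigma,\hat\Sigma\text{ are within }\delta\text{ of }\Sigma,\quad\text{and}\quad\tilde\Sigma',\hat\Sigma'\text{ are within }\delta\text{ of }\Sigma',\quad\text{in }\|\cdot\|_\infty. \tag{2.1}$$

### 2.3 Algorithm

Let $\Gamma\Delta=\frac12(\hat\Sigma\Delta\hat\Sigma'+\hat\Sigma'\Delta\hat\Sigma)$, and let $\Gamma^*$ be its population version. The penalized D-trace problem is
$$\min_\Delta\ \tfrac12\langle\Delta,\Gamma\Delta\rangle-\langle\Delta,\hat\Sigma-\hat\Sigma'\rangle+\lambda\|\Delta\|_1. \tag{2.2}$$
With $G(\Delta)=\hat\Sigma-\hat\Sigma'-\Gamma\Delta$, its optimality conditions are
$$\|G(\Delta)\|_\infty\le\lambda,\qquad G_e(\Delta)=\lambda\operatorname{sign}(\Delta_e)\ \text{ whenever }\Delta_e\ne0. \tag{2.3}$$
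An entry $e$ is *tight* if $|G_e|=\lambda$. Fix an active-set bound $c\ge s$ and a final value $\underline\lambda\in(0,1]$.

**Lemma 1.** *Suppose that $\|\hat\Sigma\|_\infty,\|\hat\Sigma'\|_\infty\le2$ and that $\langle h,\Gamma h\rangle\ge\phi\|h\|_F^2$ for all $2c$-sparse $h$, where $0<\phi\le1$.*

*(a) For each $\lambda$, (2.3) has at most one $c$-sparse solution $\hat\Delta(\lambda)$. It is symmetric and minimizes (2.2) over $c$-sparse matrices. For positive semi-definite inputs it is a global minimizer.*

*(b) This solution exists and is continuous and piecewise linear as $\lambda$ decreases from $\infty$, until $\lambda=\underline\lambda$ or more than $c$ entries are tight.*

*(c) On this range, $\|\hat\Delta(\lambda)\|_1\le10c/\phi$. If $|G_e(\hat\Delta(\ell))|<\ell/2$, then $e$ is not tight for $\lambda\in[(1-\eta)\ell,\ell]$, where $\eta=\phi/(32c)$.*

We call the curve in (b) the *exact path*. It is the curve traced by NM's algorithm. Part (c) is a safe screening rule in the sense of El Ghaoui et al. (2012).

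Let $T$ be the number of pivots along the path. Simultaneous events may be resolved by any finite rule that involves only tight entries, such as that of Murty (1974). When NM's algorithm is restricted to a working set $\mathcal W$ of entries, a pivot costs $O(c|\mathcal W|+c^3)$.

Our search tool is the method of Valiant (2015) and Karppa et al. (2018), adapted to rank-based matrices through the random features of Kar and Karnick (2012).

**Lemma 2.** *Let $H=\tilde V-\sum_{t=1}^k\beta_ta_tb_t^\top$, with stored vectors $a_t,b_t\in[-1,1]^d$, and let $B\ge5+\sum_t|\beta_t|$. Suppose that*
$$0<2\rho_-\le\rho_+\le B,\qquad (B/\rho_-)^{1-\sigma}\le\rho_+/\rho_- .$$
*There is a randomized procedure that divides $H$ into blocks of side at most $d^{1/3}$ and flags some of them. For any fixed data, the following hold with probability $1-O(d^{-5})$.*

* *Every block containing an entry with $|H_{ij}|\ge\rho_+$ is flagged.*
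* *Every flagged block contains an entry with $|H_{ij}|>\rho_-$.*
* *After $O(k+\bar m)$ setup, the time is $(B/\rho_-)^{20}\,\tilde O(d^{\chi(\sigma)})$.*

*If $B/\rho_-\le d^{1/500}$, the time can instead be taken to be $\tilde O(d^{2-(1-\sigma)/25})$.*

**Algorithm 1 (search for changed nodes).**

1. Set $U=\emptyset$, $B=6000s^3/\nu^2$ and $\varepsilon=1280s^2\delta/\nu^2$.
2. Apply Lemma 2, with $\rho_-=B\delta$ and $\rho_+=2B\delta^\sigma$, to
$$\tilde H^U=\tilde V-\tilde\Sigma_{:,U}(\tilde\Sigma_{U,U})^{-1}\tilde V_{U,:}.$$
If no block is flagged, return $U$.
3. Scan one flagged block for an entry $(i,j)$ with $|\tilde H^U_{ij}|>\rho_-$.
4. Compute a sparse approximate solution $x$ of $\tilde\Sigma x=\tilde V_{:,j}$ as in Section S1.3. Add $\{k:|x_k|>\varepsilon\}$ to $U$ and return to Step 2.

Below, $C$ and $K$ are sufficiently large absolute constants, and
$$\theta_0=18000\,(s/\nu)^4\delta^\sigma .$$

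**Lemma 3.** *Suppose that (2.1) holds and $\theta_0\le1$. With probability $1-O(d^{-3})$, Algorithm 1 runs in time $\delta^{-K}\tilde O(d^{\chi(\sigma)}+d\bar m)$ and returns a set $U\subseteq S$ such that $|\Delta^*_{kl}|\le\theta_0$ for all $(k,l)\notin U\times U$.*

**Algorithm 2 (exact path).**

1. Obtain $U$ from Algorithm 1. Set $\ell=5$, $\hat\Delta(\ell)=0$, $\eta=\nu^2/(64c)$, $L=21c/\nu^2$ and $t=\underline\lambda/(8L)$.
2. Let $U'$ consist of $U$ and the nonzero rows of $\hat\Delta(\ell)$. Compute
$$\mathcal C=\big\{i:\ \max(|\tilde\Sigma_{ik}|,|\tilde\Sigma'_{ik}|)\ge t\text{ for some }k\in U'\big\}.$$
3. Run NM's algorithm on the working set $\mathcal C\times\mathcal C$ from $\ell$ down to $(1-\eta)\ell$. Stop if the path ends. Otherwise replace $\ell$ by $(1-\eta)\ell$ and return to Step 2.

We call the successive values of $\ell$ *checkpoints*. Let
$$\alpha=1-\max_{e\notin\mathcal A^*}\big\|\Gamma^*_{e,\mathcal A^*}(\Gamma^*_{\mathcal A^*,\mathcal A^*})^{-1}\big\|_1$$
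be the irrepresentability margin.

**Theorem 1.** *Let $0<\sigma<1$ and $\theta_0\le1$. The following statements hold with probability $1-O(d^{-2})$.*

*(i) If $\underline\lambda\ge C(c/\nu)^5\delta^\sigma$, Algorithm 2 returns the exact path in time*
$$\delta^{-K}\,\tilde O\big(d^{\chi(\sigma)}+d\bar m+\Lambda^2(\bar m+T)\big).$$

*(ii) Suppose instead that $\alpha>0$, $\theta_{\min}>\theta_0$ and $\underline\lambda\ge Cc\delta/(\alpha\nu^2)$. Then NM's algorithm on the single working set $U\times U$ returns the exact path down to $\underline\lambda$. For every $\Lambda$, the total time is*
$$\delta^{-K}\,\tilde O\big(d^{\chi(\sigma)}+d\bar m\big)+O(s^3T).$$

See Section S2 for the proof.

**Remark 1.** We always have $\delta^{-1}\le\sqrt n$. Take $\sigma=0.01$, so that part (i) needs $n\ge\operatorname{poly}(c,1/\nu,1/\underline\lambda)\log d$. If $\bar m,T=d^{o(1)}$ and $\Lambda\le d^{0.79}$, the whole computation takes time $O(d^{1.59})$. NM's procedure takes $\tilde O(\bar md^2)+O(T(cd^2+c^3))$, excluding the projection. Any fixed $\sigma<1$ still gives an exponent below $2$.

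### 2.4 Covariance matrix estimation and consistency

Estimating $\Delta^*$ requires only the correlations within $U$. Put $\theta=5s^2\theta_0/\nu^2$. Let $\check\Delta$ be obtained from $(\tilde\Sigma'_{U,U})^{-1}-(\tilde\Sigma_{U,U})^{-1}$ by setting entries of absolute value at most $\theta$ to zero and padding with zeros.

**Theorem 2.** *Let $0<\sigma<1$ and $\theta_0\le1$. With probability $1-O(d^{-2})$, the matrix $\check\Delta$ is computed in time $\delta^{-K}\tilde O(d^{\chi(\sigma)}+d\bar m)$, its support lies in $\mathcal A^*$, and $\|\check\Delta-\Delta^*\|_\infty\le2\theta$. If also $\theta_{\min}>2\theta$, then $\operatorname{sign}(\check\Delta)=\operatorname{sign}(\Delta^*)$.*

See Section S3 for the proof. Neither $\alpha$ nor $\Lambda$ appears in this theorem.

Theorems 1(i) and 2 gain speed by working at accuracy $\delta^\sigma$ instead of $\delta$. For bounded spectra we can reach the noise level. We use a multi-source form of the concentration bounds of Wegkamp and Zhao (2016) and Barber and Kolar (2018).

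**Lemma 4.** *Let $M^{-1}I\preceq\Sigma\preceq MI$. There is a decomposition $\tilde\Sigma-\Sigma=E_1+E_2$ such that $\|E_2\|_\infty\le C\log d/m$ with probability $1-O(d^{-2})$. Moreover, for fixed unit vectors $x,y$ and $0<t\le m$,*
$$\mathbb P\big(|x^\top E_1y|>C_M\sqrt{t/m}\big)\le2e^{-t},$$
*where $C_M$ depends only on $M$.*

**Theorem 3.** *Let $M^{-1}I\preceq\Sigma,\Sigma'\preceq MI$, and use the unprojected inputs. There are constants $C_1,C_2$, depending only on $M$, with the following property. Let*
$$R\ge4,\qquad n\ge C_2R^2s\log d,\qquad \underline\lambda=RC_1\sqrt{\log d/n},\qquad c=\lceil256M^4s\rceil .$$
*With probability $1-O(d^{-2})$, the exact path reaches $\underline\lambda$ and*
$$\|\hat\Delta(\lambda)-\Delta^*\|_F\le8M^2\sqrt s\,\lambda\qquad\text{for all }\lambda\ge\underline\lambda .$$
*If $\bar m\le d^{1/1000}$, then with the same probability the path is computed in time*
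$$\tilde O(s\,d^{2-\gamma})+O(s^3T),\qquad \gamma=\frac{\log(R/2)}{50\log(n/\log d)},$$
*with implied constants depending on $M$.*

See Sections S4 and S5 for the proofs.

**Remark 2.** With $R=4$, the error is $O(\sqrt{s\log d/n})$ once $n\gtrsim s\log d$. Cai and Zhang (2021, Theorem 4.1) obtain this rate for Gaussian data with $\|\Delta^*\|_F$ bounded. NM require $n\gtrsim s^2\log d$ and have an error constant of order at least $s^{7/2}$. The hypotheses are not nested, since NM assume irrepresentability and we assume bounded spectra.

## 3 Results on hard instances

We compare each main term of the running time with a family of synthetic instances.

### 3.1 Strongly correlated variables

The orthogonal vectors problem asks whether two lists of $q$ vectors in $\{0,1\}^k$, with $k=\lceil\log^2q\rceil$, contain an orthogonal pair with one vector from each list. The orthogonal vectors conjecture states that no bounded-error randomized algorithm solves this in time $O(q^{2-\epsilon})$ for any $\epsilon>0$. It follows from the randomized strong exponential time hypothesis (Williams, 2005). We take it in the machine model of Section 1.1.

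**Theorem 4.** *Assume the orthogonal vectors conjecture, and fix $a\in(\frac12,1]$, $b\ge6$ and $\epsilon>0$. No algorithm running in time $O(d^{2a-\epsilon})$ finds the first knot $\|\tilde V\|_\infty$ with probability at least $3/4$ on all models with*
$$\nu=\tfrac13,\quad\Lambda\le d^a,\quad s=O(\log^2d),\quad\|V\|_\infty\ge\tfrac1{12},\quad m=m'=\lceil\log^bd\rceil .$$

See Section S6 for the proof.

For $a>\omega/3$ and large $b$, Theorem 1(i) with $\underline\lambda=1/20$ finds this knot in time $d^{2a+o(1)}$. The exponent $2a$ is therefore exact in that range. When $a=1$, the first knot needs essentially quadratic time, although Theorem 2 recovers the networks constructed in the proof in time $O(d^{1.59})$.

### 3.2 Weakly correlated variables

Let $\Sigma=I$, let $\Sigma'$ have one correlated pair, and let every source contain two observations. The ranks in the second group are then uniform sign vectors with one planted correlated pair. This is the light bulb problem, and it satisfies $\alpha=1$ and $\Lambda\le2$. A rank-based method with an exponent below $2\omega/3=\lim_{\sigma\to0}\chi(\sigma)$ for every fixed correlation would thus improve the bound of Karppa et al. (2018) for that problem.

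## 4 Conclusion

The exact D-trace path and the differential network can both be computed without examining all pairs of variables. Compared with NM, we need a lower eigenvalue bound and randomization, and Theorems 1 and 2 use larger powers of $s$. We do not bound $T$, which can be exponential for general lasso problems (Mairal and Yu, 2012). The gains rely on fast matrix multiplication and are asymptotic.

# Supplementary Material

## S1 Proposed algorithm details

### S1.1 Proof of Lemma 1

Let $\Delta,\Delta'$ be $c$-sparse solutions of (2.3) at $\lambda,\lambda'$, and put $h=\Delta-\Delta'$. Then
$$\frac{\phi}{2c}\|h\|_1^2\le\langle h,\Gamma h\rangle=\langle h,G(\Delta')-G(\Delta)\rangle\le(\lambda-\lambda')(\|\Delta'\|_1-\|\Delta\|_1).$$
Consequently,
$$\|h\|_1\le2c|\lambda-\lambda'|/\phi. \tag{S1.1}$$
This gives uniqueness, and symmetry follows because (2.3) is invariant under transposition. By (2.3), moving from $\Delta$ to $\Delta+h$ raises the objective by at least $\frac12\langle h,\Gamma h\rangle$. This proves (a).

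For $\lambda\ge5$, zero is a solution and no entry is tight. Suppose that the tight set $E$ at some point has at most $c$ entries. The problem restricted to $E$ is strictly convex, and its minimizer obeys (S1.1). The constraints outside $E$ are strict, so this minimizer solves (2.3) for slightly smaller $\lambda$. By (S1.1), solutions also extend to limit points. The path therefore continues to the stated endpoint. Each sign pattern occupies an interval on which the solution is affine, and there are finitely many patterns. This proves (b).

The norm bound in (c) is (S1.1) with $\lambda'=5$. Since $\|\Gamma h\|_\infty\le4\|h\|_1$, each entry of $G$ moves by at most $8c\eta\ell/\phi=\ell/4$ on $[(1-\eta)\ell,\ell]$. An entry that starts below $\ell/2$ thus stays below $3\ell/4<(1-\eta)\ell$. ∎

### S1.2 Proof of Lemma 2

*Sampling.* Choose source $r$ with probability $m_r/m$, and choose two of its observations uniformly without replacement. The sign vector $z$ of their difference satisfies $\mathbb E zz^\top=\hat\tau$. The entrywise product of $j$ independent copies has second moment matrix $\hat\tau^{\circ j}$.

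The Taylor coefficients of $\sin(\pi t/2)$ have absolute sum $\sinh(\pi/2)<5/2$. Choose a Taylor term of either group, or a term $\beta_ta_tb_t^\top$, with probability equal to its absolute coefficient divided by $B$. Absorb the sign into one factor, and use zero vectors with the remaining probability. This yields random $x,y\in[-1,1]^d$ with $\mathbb E xy^\top=H/B$.

The sampled degree has a bounded exponential moment. Hence $J$ draws cost $\tilde O(Jd)$, except with probability $d^{-6}$. From now on, divide $H$ and $\rho_\pm$ by $B$, so that $B=1$.

*The test.* Fix a block side $g\le d^{1/3}$. Let $p$ be the least integer with $(\rho_+/\rho_-)^{2p}\ge80g$, and let $D=\lceil\rho_-^{-2p}\rceil$. Since $\rho_+/\rho_-\ge2$, we have $p=O(\log d)$ and $(\rho_+/\rho_-)^{2(p-5)}\le g$. The hypothesis on $\sigma$ then gives
$$g\le D\le2\rho_-^{-10}g^{1/(1-\sigma)}. \tag{S1.2}$$

Form $X,Y\in[-1,1]^{d\times D}$ whose column pairs are independent entrywise products of $p$ draws of $(x,y)$. The matrix $P=XY^\top/D$, which is never formed, satisfies $\mathbb EP_{ij}=H_{ij}^p$ and $\operatorname{Var}P_{ij}\le1/D$. Take an independent copy $X',Y',P'$ and independent uniform signs $\zeta_i,\zeta'_j$. For a block $I\times J$, define
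$$Z_{IJ}=\sum_{i\in I,\,j\in J}\zeta_i\zeta'_jP_{ij}P'_{ij}.$$
Say that the block responds if $|Z_{IJ}|\ge\rho_+^{2p}/4$.

If all entries of the block have absolute value at most $\rho_-$, then
$$\mathbb EZ_{IJ}^2\le g^2(2\rho_-^{2p})^2\le\rho_+^{4p}/1600 .$$
The block then responds with probability at most $1/100$.

Suppose instead that the block contains an entry with $|H_{ij}|\ge\rho_+$. Since $1/D\le\rho_+^{2p}/80$, Chebyshev's inequality gives $|P_{ij}P'_{ij}|\ge\rho_+^{2p}/4$ with probability at least $9/10$. The average of $\zeta_i\zeta'_jZ_{IJ}$ over the four values of $(\zeta_i,\zeta'_j)$ equals $P_{ij}P'_{ij}$. At least one of these values therefore gives $|Z_{IJ}|\ge|P_{ij}P'_{ij}|$. The block responds with probability at least $9/40$.

Repeat the test $C\log d$ times, and flag the blocks that respond in at least a tenth of the trials. Hoeffding's inequality and a union bound give both claims about flags.

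*Cost.* We have
$$D^2Z_{IJ}=\big\langle X_{I,:}^\top\operatorname{diag}(\zeta_I)X'_{I,:},\ Y_{J,:}^\top\operatorname{diag}(\zeta'_J)Y'_{J,:}\big\rangle .$$
Put $b=\lceil d/g\rceil$. One trial requires $2b$ products of shape $D\times g\times D$, followed by one product of shape $b\times D^2\times b$.

First take $D_0=d^{1/(3-\sigma)}$ and $g=\lfloor D_0^{1-\sigma}\rfloor$. Then $b\asymp D_0^2$, and $D\le2\rho_-^{-10}D_0$ by (S1.2). The small products cost
$$O\big(b(D/g)^2g^\omega\big)=O(\rho_-^{-20}D_0^{2+\omega}).$$
The last product costs $O(\rho_-^{-20}D_0^{2\omega})$, and sampling costs $\tilde O(dD)=\tilde O(\rho_-^{-10}D_0^4)$. As $\omega\ge2$, this gives the first exponent in $\chi$.

Next take $g=\lfloor d^{(1-\sigma)/50}\rfloor$. Then $b\ge d^{0.98}$ and $D^2\le4\rho_-^{-20}d^{0.04}$. The small products cost $O(dD^2)$ directly. A product of shape $b\times b^{0.1}\times b$ takes $\tilde O(b^2)$ operations (Coppersmith, 1982; see also Williams, 2018). The last product thus costs $\lceil D^2/b^{0.1}\rceil\,\tilde O(b^2)$, which gives the second exponent. If $\rho_-^{-1}\le d^{1/500}$, then $D^2=O(b^{0.1})$ and the prefactor disappears. ∎

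### S1.3 The regression step

Assume (2.1), and fix a column $j$. The vector $u=\Delta^*\Sigma'_{:,j}$ is supported on $S$. It satisfies $\Sigma u=V_{:,j}$ and $\|u\|_1\le s/\nu$. We compute $x$ with
$$\|x-u\|_1\le\varepsilon=1280s^2\delta/\nu^2. \tag{S1.3}$$
We use the Frank–Wolfe method (see Jaggi, 2013), restarted on shrinking $\ell_1$ balls as in Agarwal et al. (2012).

Suppose that $x_0$ is $s$-sparse and $\|x_0-u\|_1\le\varrho\le s/\nu$. Initially $x_0=0$ and $\varrho=s/\nu$. Put $F(x)=\frac12(x-u)^\top\Sigma(x-u)$. On the ball $\|x-x_0\|_1\le\varrho$ we have $\|x\|_1\le3s/\nu$. There, $\tilde\Sigma x-\tilde V_{:,j}$ is within $\delta_1=5s\delta/\nu$ of $\nabla F(x)$ in the maximum norm.

At step $t\ge0$, choose the vertex $z_t$ of the ball that minimizes the inner product with $\tilde\Sigma x_t-\tilde V_{:,j}$. Set $x_{t+1}=x_t+w_t(z_t-x_t)$, where $w_t=2/(t+2)$. Since $u$ lies in the ball and $\|\Sigma\|_\infty\le1$,
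$$F(x_{t+1})\le(1-w_t)F(x_t)+2w_t\varrho\delta_1+2w_t^2\varrho^2 .$$
Induction gives $F(x_t)\le8\varrho^2/(t+2)+2\varrho\delta_1$ for $t\ge1$.

If $\varrho\ge\varepsilon$ and $t=\lceil1024s/\nu\rceil$, this bound is at most $\nu\varrho^2/(64s)$. Let $x^+$ retain the $s$ entries of $x_t$ that are largest in absolute value. Then $\|x^+-u\|_2\le2\|x_t-u\|_2$, so
$$\|x^+-u\|_1^2\le8s\|x_t-u\|_2^2\le16sF(x_t)/\nu\le\varrho^2/4 .$$
Restart from $x^+$ with radius $\varrho/2$, and stop once the radius is below $\varepsilon$. This gives (S1.3) using $O((s/\nu)\log(1/\delta))$ columns of $\tilde\Sigma$.

### S1.4 Proof of Lemma 3

We show by induction that $U\subseteq S$ and that each nonfinal round enlarges $U$. Define
$$\Sigma^U=\Sigma-\Sigma_{:,U}\Sigma_{U,U}^{-1}\Sigma_{U,:},\qquad H^U=V-\Sigma_{:,U}\Sigma_{U,U}^{-1}V_{U,:}=\Sigma^U\Delta^*\Sigma' .$$
The conditional covariance $\Sigma^U$ has entries bounded by one and vanishes on the rows and columns in $U$. On $W=S\setminus U$ it satisfies $\Sigma^U_{W,W}\succeq\nu I$.

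Since $\theta_0\le1$, we have $s\delta\le\nu/2$. Hence
$$\|\tilde\Sigma_{U,U}^{-1}\|\le2/\nu,\qquad\|\tilde\Sigma_{U,U}^{-1}-\Sigma_{U,U}^{-1}\|\le2s\delta/\nu^2 .$$
Rows of $\Sigma_{:,U}$ and $\tilde\Sigma_{:,U}$ have Euclidean norm at most $\sqrt s$. Columns of $V_{U,:}$ and $\tilde V_{U,:}$ have norm at most $2\sqrt s$. Replacing one factor at a time gives
$$\|\tilde H^U-H^U\|_\infty\le12s^2\delta/\nu^2\le\rho_-/2. \tag{S1.4}$$
Expanding over the entries of $\tilde\Sigma_{U,U}^{-1}$ puts $\tilde H^U$ in the form of Lemma 2, with $\sum_t|\beta_t|\le4s^2/\nu$. The conditions on $\rho_\pm$ hold because $\delta\le\delta^\sigma\le1/2$.

Suppose that Step 3 finds $(i,j)$, and let $u=\Delta^*\Sigma'_{:,j}$. By (S1.4),
$$\rho_-/2<|H^U_{ij}|=|\Sigma^U_{i,W}u_W|\le\|u_W\|_1 .$$
Some $k\in W$ therefore has $|u_k|>B\delta/(2s)>2\varepsilon$. By (S1.3), Step 4 adds this $k$ and adds nothing outside $S$. There are thus at most $|S|+1\le d+1$ rounds, and all searches succeed with probability $1-O(d^{-3})$.

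When no block is flagged, (S1.4) gives $\|H^U\|_\infty\le3B\delta^\sigma$. Since $H^U_{W,S}=\Sigma^U_{W,W}\Delta^*_{W,S}\Sigma'_{S,S}$,
$$\|\Delta^*_{W,S}\|_F\le\nu^{-2}s\cdot3B\delta^\sigma=\theta_0 .$$
By symmetry, this bounds every entry outside $U\times U$.

Each round uses one search with $B/\rho_-=1/\delta$, one scan of at most $d^{2/3}$ entries, and one regression. Because $s/\nu\le1/\delta$, the time bound follows. ∎

## S2 Proof of Theorem 1

Work on the events of (2.1) and Lemma 3. The entries of $\Gamma-\Gamma^*$ are bounded by $3\delta$. In both parts of the theorem, $\underline\lambda\le1$ implies $6c\delta\le\nu^2/2$. Lemma 1 therefore applies with $\phi=\nu^2/2$, and $\|\Delta^*\|_1+\|\hat\Delta(\lambda)\|_1\le L$. Since $\Gamma^*\Delta^*=V$, every $\Delta$ with $\|\Delta\|_1\le L$ satisfies
$$\|G(\Delta)-\Gamma^*(\Delta^*-\Delta)\|_\infty\le5\delta L. \tag{S2.1}$$

*Part (i).* Let $\Delta^U$ equal $\Delta^*$ on $U\times U$ and zero elsewhere. Then $\|\Delta^*-\Delta^U\|_1\le s\theta_0$. For large $C$, the hypothesis gives $s\theta_0+5\delta L\le\underline\lambda/8$ and $\delta\le t/2$.

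At a checkpoint $\ell$, put $h=\Delta^U-\hat\Delta(\ell)$. This matrix is supported on $U'\times U'$ and has $\|h\|_1\le L$. By (S2.1),
$$\|G(\hat\Delta(\ell))-\Gamma^*h\|_\infty\le\underline\lambda/8 .$$
If $i\notin\mathcal C$, then $|\Sigma_{ik}|,|\Sigma'_{ik}|\le2t$ for all $k\in U'$. For every $j$, this gives $|(\Gamma^*h)_{ij}|\le2tL=\underline\lambda/4$. The same holds with $i$ and $j$ exchanged. Thus $|G_{ij}|<\ell/2$ outside $\mathcal C\times\mathcal C$.

By Lemma 1(c), no omitted entry becomes tight before the next checkpoint. The restricted and unrestricted algorithms therefore perform the same pivots.

To bound the cost, note that $\sum_i\Sigma_{ik}^2=(\Sigma^2)_{kk}\le\Lambda$, and likewise for $\Sigma'$. Each member of $\mathcal C$ has a population correlation of absolute value at least $t/2$ with some member of $U'$. As $|U'|\le2c$,
$$|\mathcal C|\le16c\Lambda/t^2 .$$
There are $O(\eta^{-1}\log(5/\underline\lambda))$ checkpoints. Each evaluates $O(cd+|\mathcal C|^2)$ entries, and each pivot costs $O(c|\mathcal C|^2+c^3)$. The quantities $c$, $1/\nu$ and $1/\underline\lambda$ are all at most $1/\delta$. Adding the cost of Algorithm 1 proves (i).

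*Part (ii).* Since $\theta_{\min}>\theta_0$, Lemma 3 gives $U=S$. We use the primal–dual witness argument (Wainwright, 2009; Yuan et al., 2017).

For $\lambda\ge\underline\lambda$, let $\Delta$ minimize (2.2) over matrices supported on $\mathcal A^*$. Applying (S1.1) to this restricted problem gives $\|\Delta\|_1\le L$. By (S2.1), the matrix $\Gamma^*(\Delta^*-\Delta)$ is bounded by $\lambda+5\delta L$ on $\mathcal A^*$. For $e\notin\mathcal A^*$, it follows that
$$|G_e(\Delta)|\le(1-\alpha)(\lambda+5\delta L)+5\delta L<\lambda,$$
because $10\delta L<\alpha\underline\lambda$. Hence $\Delta=\hat\Delta(\lambda)$, and all tight entries lie in $\mathcal A^*\subseteq U\times U$. The path reaches $\underline\lambda$, and each pivot costs $O(s^3)$. ∎

## S3 Proof of Theorem 2

Work on the same events, with $\Delta^U$ as above. Using $V=\Sigma\Delta^*\Sigma'$, we obtain
$$\|\tilde V-\tilde\Sigma\Delta^U\tilde\Sigma'\|_\infty\le2\delta+s\theta_0+2s\delta/\nu .$$
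Restrict this matrix to $U\times U$. Multiply it on the left by $\tilde\Sigma_{U,U}^{-1}$ and on the right by $(\tilde\Sigma'_{U,U})^{-1}$, both of which have norm at most $2/\nu$. This gives
$$\big\|(\tilde\Sigma'_{U,U})^{-1}-\tilde\Sigma_{U,U}^{-1}-\Delta^*_{U,U}\big\|_F\le\frac{4s^2}{\nu^2}\Big(\theta_0+\frac{4\delta}\nu\Big)\le\theta .$$
Outside $U\times U$ the entrywise error is at most $\theta_0\le\theta$. Thresholding at $\theta$ therefore removes every false entry and leaves an error of at most $2\theta$. It preserves the sign of every true entry larger than $2\theta$ in absolute value. The time bound is that of Lemma 3. ∎

## S4 Proof of Lemma 4

Set $E_1=\frac\pi2\cos(\frac\pi2\tau)\circ(\hat\tau-\tau)$. Taylor's theorem gives $\|E_2\|_\infty\le\frac{\pi^2}8\|\hat\tau-\tau\|_\infty^2$. Inequality (S4.2) of NM states that $\mathbb P(|\hat\tau_{kl}-\tau_{kl}|\ge t)\le2e^{-mt^2/8}$. A union bound proves the claim about $E_2$.

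Write $\sqrt{1-t^2}=1-\sum_{j\ge1}a_jt^{2j}$, where $a_j\ge0$ and $\sum_ja_j=1$. Then $\cos(\frac\pi2\tau)=\mathbf 1\mathbf 1^\top-Q$ with $Q=\sum_ja_j\Sigma^{\circ2j}$. By the Schur product theorem, $Q$ is a correlation matrix, so we can write $Q=\sum_bq_bq_b^\top$.

Thus $\frac2\pi x^\top E_1y$ is a weighted average of centered U-statistics with kernel
$$\psi(z)=(x^\top z)(y^\top z)-\sum_b\big((x\circ q_b)^\top z\big)\big((y\circ q_b)^\top z\big),$$
where $z$ is the sign vector of the difference of two observations. By Cauchy–Schwarz, $\sum_b\|x\circ q_b\|_2\|y\circ q_b\|_2\le1$.

Barber and Kolar (2018) prove that the sign vector of a centered Gaussian vector is sub-Gaussian, with variance proxy at most the condition number of its covariance. Hence $\psi(z)$ has sub-exponential norm $O(M^2)$.

By Hoeffding's (1963) representation, $\hat\tau$ is an average over within-source permutations of sums over disjoint pairs. Each such sum has independent terms. Their weights are $m_r/(m\lfloor m_r/2\rfloor)\le3/m$ and add to one. Jensen's inequality gives
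$$\mathbb E\exp(v\,x^\top E_1y)\le\exp(C_Mv^2/m)\qquad\text{for }|v|\le m/C_M .$$
Chernoff's bound completes the proof, after enlarging $C_M$. ∎

## S5 Proof of Theorem 3

Constants in this section depend on $M$. Put $k=\lceil600M^4R^2s\rceil$ and $\lambda_0=C_1\sqrt{\log d/n}$.

*Curvature.* Apply Lemma 4 to $1/4$-nets of the unit spheres on all coordinate sets of size $\min(k,d)$. These nets contain at most $(9d)^k$ points in total. With probability $1-O(d^{-2})$, every principal submatrix of $\tilde\Sigma-\Sigma$ of order at most $k$ has norm
$$O\big(\sqrt{k\log d/n}+k\log d/n\big),$$
and the same holds in the second group. For large $C_2$, the corresponding submatrices of $\tilde\Sigma$ and $\tilde\Sigma'$ have spectra in $[1/(2M),2M]$. Hence
$$(4M^2)^{-1}\|h\|_F^2\le\langle h,\Gamma h\rangle\le4M^2\|h\|_F^2\quad\text{for all $k$-sparse }h. \tag{S5.1}$$

*Noise.* Let $E=\tilde\Sigma-\Sigma$ and $E'=\tilde\Sigma'-\Sigma'$. The matrix $\xi=G(\Delta^*)$ is the symmetric part of
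$$E-E'-E\Delta^*\tilde\Sigma'-\Sigma\Delta^*E' .$$
Each column of $\Delta^*\tilde\Sigma'$ is $s$-sparse and independent of $E$. On the curvature event for the second group, its norm is at most $2M^2$. The rows of $\Sigma\Delta^*$ are deterministic and $s$-sparse, with norm at most $M^2$.

Apply Lemma 4 to each entry with $t=5\log d$, conditioning on the second group for the third term. With probability $1-O(d^{-2})$,
$$\|\xi\|_\infty=O\big(\sqrt{\log d/n}+\sqrt s\log d/n\big)\le\lambda_0/2,$$
provided that $C_1$ is large.

*Error.* At a point of the path with $\lambda\ge\underline\lambda$, put $h=\hat\Delta(\lambda)-\Delta^*$ and $G=G(\hat\Delta(\lambda))$. Then $\Gamma h=\xi-G$. For $e\notin\mathcal A^*$, (2.3) gives $h_e(\xi_e-G_e)\le0$. Therefore $\langle h,\Gamma h\rangle\le2\lambda\sqrt s\|h\|_F$, and (S5.1) yields
$$\|h\|_F\le8M^2\sqrt s\,\lambda,\qquad\langle h,\Gamma h\rangle\le16M^2s\lambda^2 .$$

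*Large gradient entries.* Let $1\le R'\le R$. If $|G_e|\ge\lambda/R'$, then $|(\Gamma h)_e|\ge\lambda/(2R')$. For any set $\mathcal E$ of at most $k-c-s$ such entries, (S5.1) gives
$$|\mathcal E|\frac{\lambda^2}{4R'^2}\le\|(\Gamma h)_{\mathcal E}\|_2^2\le4M^2\langle h,\Gamma h\rangle\le64M^4s\lambda^2 .$$
Since $k-c-s\ge256M^4R^2s+1$, we conclude that
$$\#\{e:|G_e|\ge\lambda/R'\}\le256M^4R'^2s. \tag{S5.2}$$
With $R'=1$, this shows that at most $c$ entries are ever tight. The path therefore reaches $\underline\lambda$.

*Computation.* Use checkpoints spaced as in Lemma 1(c), with $\phi=1/(4M^2)$. There are $\tilde O(s)$ of them. At a checkpoint $\ell$, evaluate the columns of $\tilde\Sigma$ and $\tilde\Sigma'$ at the nonzero rows of $\hat\Delta(\ell)$. Then $G$ has the form required by Lemma 2, with $B=5+10c/\phi=O(s)$.

Take $\rho_+=\ell/2$, $\rho_-=\ell/R$ and $1-\sigma=25\gamma$. For large $C_2$,
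$$B/\rho_-\le B/\lambda_0\le(n/\log d)^2\le d^{1/500}.$$
In particular, $(B/\rho_-)^{1-\sigma}\le R/2=\rho_+/\rho_-$. The search thus takes time $\tilde O(d^{2-\gamma})$.

By (S5.2), only $O(R^2s)$ blocks are flagged. Scanning them gives the working set $\{e:|G_e|\ge\ell/2\}$, which has $O(s)$ entries by (S5.2) with $R'=2$. Since $\bar m\le d^{1/1000}$, all entry evaluations at a checkpoint cost $\tilde O(d^{1.01})$. Lemma 1(c) guarantees exactness, and each pivot costs $O(s^3)$. ∎

## S6 Proof of Theorem 4

Let $x_1,\dots,x_q$ and $y_1,\dots,y_q$ be the two lists in $\{0,1\}^k$. Define unit vectors in $\mathbb R^{k+3}$ by
$$\bar u_i=\Big(\tfrac1{\sqrt2},\ \tfrac{x_i}{2\sqrt k},\ *,\ 0\Big),\qquad\bar w_j=\Big(\tfrac1{\sqrt2},\ -\tfrac{y_j}{2\sqrt k},\ 0,\ *\Big),$$
where each starred coordinate is chosen to make the norm one. Let $\mathbf 1\in\mathbb R^{48}$ be the all-ones vector, and put
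$$u_i=\bar u_i\otimes\frac{\mathbf 1}{\sqrt{48}},\qquad w_j=\bar w_j\otimes\frac{\mathbf 1}{\sqrt{48}},\qquad\Pi=I_{k+3}\otimes\frac{\mathbf 1\mathbf 1^\top}{48}.$$
The projection $\Pi$ fixes every $u_i$ and $w_j$, and $u_i^\top w_j=\frac12-x_i^\top y_j/(4k)$.

*The model.* Let $A,A'$ be jointly Gaussian standard vectors of dimension $48(k+3)$. Their cross-covariance is $\Pi/2$ in the first group and $-\Pi/2$ in the second. Take independent standard Gaussian vectors $F,F'$ and scalars $\zeta_i,\zeta'_j$, and set
$$X_i=\frac{u_i^\top(A+F)+\zeta_i}{\sqrt3},\qquad Y_j=\frac{w_j^\top(A'+F')+\zeta'_j}{\sqrt3}.$$
The observed vector is $(A,A',X,Y)$, of length $d_0=2q+96(k+3)$. Pad it with independent standard normal variables to length $d=\lceil d_0^{1/a}\rceil$. All variances equal one, so the largest eigenvalue is at most $d_0\le d^a$.

The conditional law of the other variables given $(A,A')$ is the same in both groups. Hence $\Delta^*$ is the difference of the two precision matrices of $(A,A')$, padded with zeros. This difference has zero diagonal blocks and off-diagonal blocks $\frac43\Pi$. Thus $s=2\cdot48^2(k+3)=O(\log^2d)$.

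For the lower eigenvalue bound, consider $v^\top A+v'^\top A'+\beta^\top X+\beta'^\top Y$. Put $z=\sum_i\beta_iu_i/\sqrt3$ and $z'=\sum_j\beta'_jw_j/\sqrt3$. Since $\operatorname{Cov}(A,A')\succeq I/2$ as a joint covariance matrix, the variance of this combination is at least
$$\tfrac12\|v+z\|_2^2+\|z\|_2^2+\tfrac13\|\beta\|_2^2$$
plus the same expression in the primed quantities. Because $\frac12\|v+z\|_2^2+\|z\|_2^2\ge\frac13\|v\|_2^2$, we may take $\nu=1/3$.

*The reduction.* The entries of $V$ between $A$ and $A'$ are at most $1/48$. Those between $X$ and $A'$, or between $Y$ and $A$, are at most $1/\sqrt{3\cdot48}=1/12$ in absolute value. The only other nonzero entries are
$$V_{X_i,Y_j}=\frac16-\frac{x_i^\top y_j}{12k}\in\Big[\frac1{12},\frac16\Big]$$
and their transposes. Hence $\|V\|_\infty=1/6$ if an orthogonal pair exists, and $\|V\|_\infty\le1/6-1/(12k)$ otherwise.

Draw $\lceil\log^bd\rceil$ samples from each group, which takes time $\tilde O(d)$. By (2.1), with probability $1-o(1)$,
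$$\|\tilde V-V\|_\infty=O(\log^{-5/2}d)=o(1/k).$$
The first knot $\|\tilde V\|_\infty$ then decides the instance. An algorithm as in the theorem would solve the orthogonal vectors problem in time
$$\tilde O(q^{1/a})+O(q^{2-\epsilon/a}).$$
Since $a>1/2$, this contradicts the conjecture. ∎
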